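# Counting the Rankings of Dot-Product Models with $d$ Pairs of Items

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding dimension of a recommender system limits the rankings it can produce. Ohsaka and Togashi showed that $n$ item vectors in $\mathbb R^d$ admit at most $n^{\min\{K,2d\}}$ top-$K$ rankings, and that some item vectors admit $n^{\Theta(d)}$ top-$d$ rankings. Their proof imports a count of the regions of a hyperplane arrangement and a count of the facets of a cyclic polytope.

In this note, we prove both bounds using neither count. The upper bound is a single injection: a ranking can be recovered from at most $d$ pairs of items. The lower bound comes from one explicit polynomial. We also show that the printed form of the lower bound fails in odd dimensions, and we prove it with the correct exponent.

## 1 Introduction

Dot-product models rank items by their inner products with a user embedding. How many rankings can they produce? Ohsaka and Togashi [14, Theorem 4.1] showed that the maximum for $n$ items, dimension $d$ and list length $K$ is $n^{\Theta(\min\{K,d\})}$.

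Previous studies obtain the upper bound by counting regions. The proof in [14] identifies rankings with the regions cut out by $\binom n2$ hyperplanes, quotes the region count [17], and estimates a binomial sum. That count is usually proved by induction on the number of hyperplanes and the dimension. Cover [4] counted generic orderings exactly by a recurrence on the items, and Good and Tideman [7] gave an inductive count of distance orderings. Recent work on dual encoders [15] and language models [5] still quotes results of this kind. The argument closest to ours assigns each region its lowest vertex [12, §6.1]. It needs a simple arrangement, a generic direction, and an induction for the regions that have no lowest vertex.

In this note, we encode each ranking directly. We require every score gap to be at least $1$ and take the shortest query vector that achieves this. At most $d$ of the gaps equal to $1$ determine that vector, and hence the ranking. The argument uses no induction, general position, perturbation or binomial estimate, and it treats every $K$ at once.

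The underlying ideas are classical. Our shortest vector is the hard-margin support vector machine [2] applied to pairwise differences, as in [8, 9]. Describing a hypothesis by a few examples is sample compression [11], and tight constraints play a similar role in threshold logic [13]. The lower bound uses the squared polynomial that proves the neighborliness of cyclic polytopes [6], which Wang et al. [16] applied to unordered top-$k$ retrieval. We add an interpolation term to prescribe the order; for related uses of polynomial rankings, see [1]. Our contribution is to turn these ideas into a short, self-contained proof of the theorem of [14].

## 2 Preliminary: Representable Rankings

Let $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$ be the vectors of the items $[n]=\{1,\dots,n\}$. A *query vector* $\mathbf q\in\mathbb R^d$ gives item $i$ the *score* $\langle\mathbf q,\mathbf v_i\rangle$.

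For $K\in[n]$, a *$K$-permutation* $\pi$ is an ordered list of $K$ distinct items. There are $n^{\underline K}=n(n-1)\cdots(n-K+1)$ such lists. We write $i\succ_\pi j$ if $i$ is on the list and $j$ comes later or is absent.

As in [14], $\mathbf q$ *represents* $\pi$ if the $n$ scores are distinct and
$$\langle\mathbf q,\mathbf v_i-\mathbf v_j\rangle>0\quad\text{whenever } i\succ_\pi j.$$
We write $\mathsf{nperm}_K$ for the number of $K$-permutations represented by some query vector. The item vectors are in *general position* if no hyperplane contains $d+1$ of them.

## 3 Motivating Observation

Take the four vectors of an example in [14]:
$$\mathbf v_1=(1,0),\quad \mathbf v_2=(-1,0),\quad \mathbf v_3=(0,1),\quad \mathbf v_4=(0,\tfrac12).$$
A query $(x,y)$ produces the ranking $(3,1,4,2)$ with all gaps at least $1$ exactly when
$$y-x\ge1,\qquad x-\tfrac y2\ge1,\qquad \tfrac y2+x\ge1.$$
The first two inequalities force $x\ge3$ and $y\ge4$, so the shortest solution is $(3,4)$. Its gap is exactly $1$ between items 3 and 1, and between items 1 and 4.

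Someone who is told only these two pairs can solve $y-x=1$ and $x-y/2=1$, sort the scores, and recover the whole ranking. In the plane, two pairs suffice however many items there are.

## 4 Theoretical Investigation

This section outlines the result. Appendix A gives the exact statements and complete proofs.

**Theorem 4.1** (informal; see Theorems A.1 and A.2).

- **Upper bound:** *Any $n$ item vectors in $\mathbb R^d$ satisfy $\mathsf{nperm}_K\le n^{\min\{K,2d\}}$.*
- **Lower bound:** *For $2\le d\le n$, some $n$ item vectors in $\mathbb R^d$ satisfy $\mathsf{nperm}_d=n^{\Theta(d)}$.*

**Encoding Rankings by Pairs (cf. Appendix A.1).** The reconstruction of Section 3 works in $\mathbb R^d$ with at most $d$ pairs. Each pair can be chosen in at most $n^2$ ways, which gives $n^{2d}$.

**Prescribing the Top of a Ranking (cf. Appendix A.1).** If item $t$ is placed at $(t,t^2,\dots,t^d)$, then choosing a query amounts to choosing a polynomial of degree at most $d$. Singling out an item costs one double root. We can therefore put any $\lfloor d/2\rfloor$ items on top, in any order.

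**Rounding in Odd Dimensions (cf. Appendix A.2).** The formal lower bound of [14, Theorem A.2] reads $\binom n{\lceil d/2\rceil}\ge(2n/d)^{d/2}$. For even $d$, we prove it with an extra factor of $(d/2)!$. For every odd $d$, it is false for large $n$, and the exponent $\lfloor d/2\rfloor$ that we prove is the best possible.

## 5 Discussion and Future Direction

**Scope of the Proof.** Our upper bound holds for arbitrary item vectors. Our constants in $n^{\Theta(\min\{K,d\})}$ are absolute, so the assumption $d=O(1)$ in the appendix of [14] can be dropped. The separate results of [14] on popularity bias do not depend on these bounds, and we do not treat them.

**Sharper Counts.** For fixed $d\ge2$, the maximum number of full rankings is $\Theta(n^{2d-2})$ [4]. Our injection gives the bound stated in [14], but not this finer one. It would be interesting to refine the encoding into a bijective proof of Cover's formula, which also underlies query bounds for active ranking [10].

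## 6 Conclusion

A representable ranking is determined by at most $d$ pairs of items, and on the moment curve its first $\lfloor d/2\rfloor$ entries can be chosen freely. These two facts give both bounds of Ohsaka and Togashi.

## A Formal Statements and Proofs

### A.1 Number of Representable Rankings

**Theorem A.1.** *For all $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$ and $K\in[n]$,*
$$\mathsf{nperm}_K\le n^{\min\{K,2d\}}.$$

**Theorem A.2.**

*(a) The vectors $\mathbf v_t=(t,t^2,\dots,t^d)$, $t\in[n]$, are in general position. For every $K\in[n]$, they satisfy*
$$\mathsf{nperm}_K\ge n^{\underline m}=m!\binom nm,\qquad\text{where } m=\min\{K,\lfloor d/2\rfloor\}.$$

*(b) For any $n\ge d$ distinct vectors in general position in $\mathbb R^d$, the convex hull has at most $\mathsf{nperm}_d$ facets.*

Part (b) is not needed for Theorem 4.1. We include it because it belongs to the formal statement in [14].

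For even $d$ and $K=d$, part (a) gives the printed bound $\mathsf{nperm}_d\ge\binom n{d/2}\ge(2n/d)^{d/2}$. In general, $n^{\underline m}\ge(n!)^{m/n}\ge n^{m/2}$, because $n^{\underline m}$ consists of the $m$ largest factors of $n!$ and $(n!)^2=\prod_{i=1}^n i(n+1-i)\ge n^n$. For $d\ge2$ we have $m\ge\min\{K,d\}/3$, so the two theorems yield
$$n^{\min\{K,d\}/6}\;\le\;\max_{\mathbf v_1,\dots,\mathbf v_n}\mathsf{nperm}_K\;\le\;n^{2\min\{K,d\}}.$$
Taking $K=d$ gives the lower bound of Theorem 4.1.

**Proof of Theorem A.1.** There are at most $n^K$ lists, so it suffices to prove the bound $n^{2d}$. Let $\pi$ be representable. Scaling a query that represents it gives a solution of
$$\langle\mathbf q,\mathbf v_i-\mathbf v_j\rangle\ge1\quad\text{for all } i\succ_\pi j.\tag{1}$$
The solution set is closed, so it contains a shortest vector $\mathbf q$. Call a pair $(i,j)$ *tight* if its inequality is an equality at $\mathbf q$. Let $W$ be the span of the differences $\mathbf v_i-\mathbf v_j$ of the tight pairs.

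Then $\mathbf q\in W$. Otherwise, move $\mathbf q$ slightly toward its orthogonal projection onto $W$. The motion is orthogonal to $W$, so the equalities in (1) persist. It is small, so the strict inequalities persist. But it shortens $\mathbf q$, a contradiction.

Choose a set $B_\pi$ of at most $d$ tight pairs whose differences span $W$. This set determines $\mathbf q$ as the only vector in their span that has inner product $1$ with each of them, since two such vectors differ by an element of $W\cap W^\perp=\{\mathbf 0\}$. In turn, $\mathbf q$ determines $\pi$, which by (1) lists the $K$ highest-scoring items in order.

Thus $\pi\mapsto B_\pi$ is injective. Listing $B_\pi$ and padding it to length $d$ with the dummy pair $(1,1)$ encodes $\pi$ as an element of $([n]^2)^d$, a set of size $n^{2d}$. ∎

For the lower bounds, we only need one observation about ties.

**Observation A.3.** *If the item vectors are distinct, every query can be made tie-free without changing any of its strict comparisons.*

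Indeed, strict comparisons persist in a small ball around the query, and the finitely many hyperplanes $(\mathbf v_i-\mathbf v_j)^\perp$ do not cover that ball.

**Proof of Theorem A.2.** (a) The score of item $t$ is $q_1t+\dots+q_dt^d$. A nonconstant polynomial of degree at most $d$ takes each value at most $d$ times, which gives general position. Moreover, every polynomial of degree at most $d$ is a score function up to an additive constant, and constants do not affect rankings.

Given distinct items $s_1,\dots,s_m$, interpolate a polynomial $g$ of degree at most $m$ with $g(s_j)=-j$ for all $j$, and put
$$f(t)=g(t)-M\prod_{j=1}^m(t-s_j)^2.$$
Then $\deg f\le2m\le d$ and $f(s_j)=-j$. For large $M$, every other item $t$ has $f(t)<-m$. Breaking ties by Observation A.3 gives a representable $K$-permutation that begins with $s_1,\dots,s_m$. There are $n^{\underline m}$ such beginnings.

(b) By general position, each facet contains exactly $d$ item vectors, and it is their convex hull. Its outward normal scores these $d$ items strictly above all others. Breaking ties gives a representable $d$-permutation of exactly these items, so different facets give different $d$-permutations. ∎

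### A.2 Rounding in Odd Dimensions

This subsection explains why Theorem A.2 has a floor where [14] has a ceiling. Nothing above depends on it.

**Claim A.4.** *Fix an odd $d$. For all sufficiently large $n$, any $n$ vectors in $\mathbb R^d$ have $\mathsf{nperm}_d$ smaller than both $\binom n{\lceil d/2\rceil}$ and $(2n/d)^{d/2}$.*

**Proof.** For $d=1$, only the sign of the query matters, so $\mathsf{nperm}_1\le2$.

For $d\ge3$, we use a theorem of Clarkson and Shor [3] (see also [12, Chapter 11]). For fixed $d$ and $k$, a set of $n$ points in general position in $\mathbb R^d$ has $O(n^{\lfloor d/2\rfloor})$ subsets of size $k$ that can be cut off by an open half-space.

A sufficiently small perturbation of the item vectors keeps every representable list representable, so we may assume general position. The items of a representable $d$-permutation form such a subset with $k=d$, and each subset has $d!$ orderings. Hence $\mathsf{nperm}_d=O(n^{(d-1)/2})$, while both quantities in the claim are $\Omega(n^{d/2})$. ∎

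**Remark A.5.** Counting facets can fall short of the printed bound in even dimensions too. A cyclic polytope in $\mathbb R^4$ has $n(n-3)/2<\binom n2$ facets, whereas Theorem A.2(a) gives $\mathsf{nperm}_4\ge n(n-1)$.
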